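# Depth in Neural Tangent Kernel MMD: Sharp Sample Complexity and Critical Dimension Six for Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** NTK-MMD, proposed by Cheng and Xie, is a two-sample statistic computed by training a neural network for a short time. We determine how far its power can be improved by tuning the network. We consider infinitely wide fully connected ReLU networks, data on a closed $m$-dimensional submanifold of the unit sphere, and bounded densities whose difference has Sobolev smoothness $s$ and $L^2$ norm at least $\varepsilon$. At bounded depth, the sample complexity has order $\varepsilon^{-2-(m+1)/s}$. Optimized over depth, layerwise learning rates and initialization variances, it has order $\varepsilon^{-2-\max\{m/2,\,m-3\}/s}$, with an extra factor $\sqrt{\log(1/\varepsilon)}$ when $m=6$. The minimax rate is therefore attainable exactly when $m\le5$. For every depth budget, the best order is attained by training only the first layer. These bounds hold for permutation calibration with or without retraining. The barrier depends on the activation: with a centered absolute value, logarithmic depth gives the minimax rate in every dimension.

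## 1 Introduction

Kernel Maximum Mean Discrepancy (MMD) [10] is a standard tool for deciding whether two samples come from the same distribution. Cheng and Xie [6] observed that a network trained briefly on the difference of two sample means computes an MMD whose kernel is the neural tangent kernel (NTK) [14]. Their statistic, NTK-MMD, needs one pass over the data and no Gram matrix. Their power guarantee is expressed through the squared population MMD $\delta_K$, and leaves open how large $\delta_K$ can be made relative to the sampling noise. They suggest studying this at infinite width, and report an experiment in which an additional layer increases the power.

Existing theory suggests that little can be gained. For smooth alternatives, the minimax rate [13] is attained by Gaussian kernels whose bandwidth shrinks with the sample size [16, 18, 21]. Local kernels also have guarantees on manifolds [7]. In contrast, MMD with a fixed kernel and no regularization is suboptimal [2, 11]. NTK-MMD has neither a bandwidth nor a regularization parameter, and on the sphere the ReLU NTK has the same eigenvalue decay at every fixed depth [3, 5]. The NTK analysis of classification tests in [15] concerns the training time for a given kernel.

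Our starting point is that depth, when it grows with the sample size, acts as an inverse bandwidth. Large-depth ReLU kernels have been studied in [12, 22], and [22] approximates the NTK by an inverse distance. For testing, we need the profile of each layer's contribution at all scales. At depth $L$ and standard initialization, the kernel has a peak of width $1/L$ followed by a power-law tail. Up to an additive constant, the tail in the angle $\theta$ is $\theta^{-1}$ when all layers are trained equally, and $\theta^{-3}$ when only the first layer is trained. We show that no choice of learning rates or variances gives faster decay. The noise of the statistic is the $L^2$ norm of the centered kernel. With a $\theta^{-3}$ tail, the peak dominates this norm precisely when $m<6$.

The contributions are as follows, all for Sobolev alternatives on a manifold.

(i) We prove a finite-sample power guarantee for ReLU NTK-MMD with explicit dependence on depth (Theorem 3.1).

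(ii) We prove a lower bound that is uniform over layerwise learning rates and initialization variances, and matches (i) for every depth budget (Theorem 3.2). It applies to the actual permutation tests, including the test-only bootstrap of [6], and shows that their worst-case power falls to the test level.

(iii) We give a piecewise linear activation for which NTK-MMD is minimax optimal in every dimension (Theorem 4.1).

Our lower bound concerns the infinite-width kernel at initialization. It does not cover finite-width effects, long training, or other architectures.

## 2 Method

### 2.1 Preliminary: NTK-MMD tests

Let $\mathcal M\subset\mathbb S^{d-1}$ be a compact connected smooth submanifold without boundary, of dimension $m\ge1$. Let $\mu$ be its normalized volume and $\Delta$ its Laplace–Beltrami operator. Densities and inner products refer to $\mu$ unless stated otherwise. For fixed $s>0$ and $0<\varepsilon\le1$, the alternatives are

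$$\mathcal A(\varepsilon)=\big\{(p,q)\text{ densities}:\ p,q\le2,\ \ \|(-\Delta)^{s/2}(p-q)\|_2\le1,\ \ \|p-q\|_2\ge\varepsilon\big\}.$$

We write $k=\varepsilon^{-1/s}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\mathcal M$ and $s$.

We observe $n$ independent points from each of $p$ and $q$, with $n$ even. Pool them as $Z=(Z_1,\dots,Z_{2n})$, with labels $\sigma_i=1$ for $p$ and $\sigma_i=-1$ for $q$. Split the indices into a training half $I_1$ and a test half $I_2$, each with balanced labels. The symmetric and asymmetric statistics of [6] are

$$\hat T=\frac1{n^2}\sum_{i,j}\sigma_i\sigma_jK(Z_i,Z_j),\qquad \hat T_a=\frac4{n^2}\sum_{i\in I_1,\,j\in I_2}\sigma_i\sigma_jK(Z_i,Z_j).$$

Their population counterpart is $\delta_K=\langle p-q,K(p-q)\rangle$, where a kernel is identified with its integral operator.

We study three tests, each given by a statistic $T$ and a group of permutations:

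- $\hat T$, with all permutations;
- $\hat T_a$, with permutations within both halves (full bootstrap);
- $\hat T_a$, with permutations within $I_2$ (test-only bootstrap, which needs no retraining).

Let $\tau$ be uniform on the group and $Z^\tau=(Z_{\tau(i)})_i$. The test rejects when the p-value $\mathsf p(Z)=\mathbb P_\tau[T(Z^\tau)\ge T(Z)]$ is at most $\alpha$. All three tests have level $\alpha$.

### 2.2 Deep ReLU kernels

A network of depth $L\ge1$ and width $N$ is given by

$$z^1=W^1x+b^1,\qquad z^{\ell+1}=\sqrt{2/N}\,W^{\ell+1}(z^\ell)_++b^{\ell+1}\quad(1\le\ell\le L),$$

with scalar output $z^{L+1}$. The parameters are initialized as independent centered Gaussians. Each layer has its own weight variance, which is positive, and its own bias variance, which may be zero. Each weight matrix and each bias vector has its own nonnegative learning rate. These hyperparameters may depend on $n,\varepsilon,s,\mathcal M$, but not on the data.

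The infinite-width NTK is given by the standard recursion [1, 14, 23]. It depends only on $\theta=\theta(x,y)=\arccos(x\cdot y)$. Put $\kappa(\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, and define angles in $[0,\pi]$ by

$$\varphi_0=\theta,\qquad \sin(\theta_j/2)=\gamma_j\sin(\varphi_{j-1}/2),\qquad \cos\varphi_j=\kappa(\theta_j).\tag{1}$$

Here $\gamma_j\in(0,1]$, and $\gamma_j^2$ is the fraction of the variance of $z^j$ that is not due to $b^j$. Then

$$K(\theta)=\sum_{\ell=0}^L(\xi_\ell+\eta_\ell\cos\varphi_\ell)D_\ell(\theta),\qquad D_\ell=\prod_{j=\ell+1}^L\Big(1-\frac{\theta_j}\pi\Big),\tag{2}$$

where $\xi_\ell,\eta_\ell\ge0$ are proportional to the learning rates of $b^{\ell+1}$ and $W^{\ell+1}$. Every such kernel is positive semi-definite (PSD). We exclude constant kernels, whose tests never reject.

Two special cases use unit weight variances and zero initial biases, so that all $\gamma_j=1$.

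- $K^{\rm all}_L$ trains all layers equally: $\xi_\ell=\eta_\ell=1$ for every $\ell$.
- $K^{\rm first}_L=(1+\cos\theta)D_0$ trains only the first layer.

### 2.3 Profile of the kernel

We say that $K$ has *type* $(a,\bar L)$ if there is a nonzero polynomial $P$ of degree at most two, with nonnegative coefficients, such that

$$|K'|\lesssim\omega\ \text{ on }(0,\pi),\qquad -K'\gtrsim\omega\ \text{ on }(0,1],\qquad \omega(\theta):=\frac{P(\theta)}{(1+\bar L\theta)^{a+1}}.\tag{3}$$

Note that $P$ is nondecreasing, and that $\omega(\theta)\asymp\omega(\theta')$ whenever $\theta\asymp\theta'$.

**Lemma 2.1 (Kernel profile).** *Every nonconstant kernel (2) has type $(3,\bar L)$ for some $\bar L\in[1,L]$, with absolute constants in (3). Moreover:*

1. *$K_L^{\rm first}$ and its factor $D_0$ have type $(3,L)$ with $P=L$.*
2. *$K_L^{\rm all}$ has type $(1,L)$ with $P=L^2$. So does $K^{\rm all}_L-K^{\rm first}_L$ when $L\ge2$.*

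The proof is in Appendix A. We estimate the derivative because MMD ignores additive constants, and these can dominate a deep NTK.

## 3 Theoretical properties of deep NTK-MMD

For $a\in\{1,3\}$ and $r\ge1$, define

$$\Lambda_a(r)=\Big(\int_{1/r}^\pi\theta^{m-1-2a}d\theta\Big)^{1/2}\asymp\begin{cases}r^{a-m/2},&m<2a,\\ \sqrt{\log(er)},&m=2a,\\ 1,&m>2a,\end{cases}$$

and

$$n_a(\varepsilon,r)=\varepsilon^{-2}\,k^{m+1}\,\frac{\Lambda_a(r)}{(r\wedge k)^{a+1}}.\tag{4}$$

On $1\le r\le k$, this quantity is decreasing in $r$ up to constants. Proofs for this section are in Appendix B.

### 3.1 Test power at a given depth

**Theorem 3.1 (Test power).** *Let $L\ge1$ and $\alpha,\beta\in(0,1)$. Let $(K,a)$ be $(K_L^{\rm first},3)$ or $(K_L^{\rm all},1)$. If $n\ge C\,n_a(\varepsilon,L)/(\alpha\beta)$, then each of the three tests has power at least $1-\beta$ against every $(p,q)\in\mathcal A(\varepsilon)$.*

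*Remark 3.1 (Trained networks).* Fix $n$, $L$ and an alternative. Letting first the training time tend to zero and then the width tend to infinity, the network statistic converges in probability to the kernel statistic, for every permutation. This follows from [6, Section 2.3] and [1, 23], since no pre-activation vanishes at a sample point with probability tending to one. The proof of Theorem 3.1 bounds the probability of the closed event $\{T(Z^\tau)\ge T(Z)\}$, so the guarantee transfers to trained networks in this limit. We claim no rate in the width.

### 3.2 Lower bound over all hyperparameters

**Theorem 3.2 (Lower bound).** *Fix $\alpha\in(0,1)$ and one of the three tests. Let $\varepsilon\to0$ along a sequence. Let $n$, $L$, and a kernel $K$ of the form (2) with depth at most $L$ vary arbitrarily with $\varepsilon$. If $n=o\big(n_3(\varepsilon,L\wedge k)\big)$, then*

$$\limsup\ \inf_{(p,q)\in\mathcal A(\varepsilon)}\mathbb P[\text{reject}]\le\alpha.$$

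*For the kernels $K^{\rm all}$ of depth at most $L$, the same conclusion holds if $n=o\big(n_1(\varepsilon,L\wedge k)\big)$.*

Fix $\alpha<1-\beta$. We say that a class of tests has *sample complexity* $n_*$ if two conditions hold. Some member has power $1-\beta$ on $\mathcal A(\varepsilon)$ with $n=O(n_*)$, and every member has worst-case power at most $\alpha+o(1)$ when $n=o(n_*)$.

**Corollary 3.3 (Critical dimension).** *The tests based on kernels (2) of depth at most $L$ have sample complexity $n_3(\varepsilon,L\wedge k)$. It is attained by $K^{\rm first}$ of depth $L\wedge\lceil k\rceil$. In particular, the sample complexities are $\varepsilon^{-2}$ times the following entries, where $k=\varepsilon^{-1/s}$.*

| Class of tests | $m=1$ | $m=2$ | $3\le m\le5$ | $m=6$ | $m\ge7$ |
|---|---|---|---|---|---|
| Kernels (2), bounded depth | $k^2$ | $k^3$ | $k^{m+1}$ | $k^7$ | $k^{m+1}$ |
| $K^{\rm all}$, any depth | $k^{1/2}$ | $k\sqrt{\log k}$ | $k^{m-1}$ | $k^5$ | $k^{m-1}$ |
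| Kernels (2), any depth | $k^{1/2}$ | $k$ | $k^{m/2}$ | $k^3\sqrt{\log k}$ | $k^{m-3}$ |
| All level-$\alpha$ tests | $k^{1/2}$ | $k$ | $k^{m/2}$ | $k^3$ | $k^{m/2}$ |

The first three rows follow by substitution in (4). The last row is the classical minimax rate. In our setting it follows from (9) and Theorem 4.1 below.

*Remark 3.2 (Choice of depth).* Depth of order $k$ is necessary for the third row, since $n_3(\varepsilon,L)/n_3(\varepsilon,k)\to\infty$ when $L=o(k)$. For $m\ge7$, the kernel $K_L^{\rm first}$ attains that row for every $L\ge k$, so excess depth costs only a constant factor.

## 4 An example that is optimal in every dimension

Replace the ReLU by the centered absolute value

$$z\mapsto\frac{|z|-\sqrt{2/\pi}}{\sqrt{2-4/\pi}}.$$

Use unit weight variances and zero initial biases, and train only the first layer. The pre-activations have unit variance. Their correlations follow $w_0=x\cdot y$ and $w_{j+1}=F(w_j)$, where

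$$F(0)=0,\qquad F'(w)=\chi\cdot\tfrac2\pi\arcsin w,\qquad\chi=\frac{\pi}{\pi-2}.$$

Up to the factor $\chi^L$, the infinite-width NTK is

$$K_L^{\rm abs}=(1+w_0)\prod_{j=0}^{L-1}\tfrac2\pi\arcsin w_j.$$

**Theorem 4.1 (Minimax rate at logarithmic depth).** *For every $m\ge1$ and $s>0$, there is a depth $L=\frac2s\log_\chi(1/\varepsilon)+O(1)$ with the following property. If $n\ge C\varepsilon^{-2-m/(2s)}/(\alpha\beta)$, then each of the three tests with kernel $K_L^{\rm abs}$ has power at least $1-\beta$ on $\mathcal A(\varepsilon)$.*

The proof is in Appendix C. Since $F'(1)>1$, nearby inputs separate exponentially fast. Since $F(0)=F'(0)=0$, separated inputs then decorrelate doubly exponentially, which removes the power-law tail.

## 5 Discussion

ReLU kernels of different fixed depths share their eigenvalue decay, yet growing depth improves the sample complexity of NTK-MMD polynomially. For $m\ge3$, freezing every layer but the first gives a further polynomial gain. Theorem 3.2 shows that nothing more can be obtained from learning rates or initialization variances.

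Several questions remain. First, we do not know the smallest width that attains the rates of Theorem 3.1, or whether a width comparable to the depth can evade Theorem 3.2. Second, the critical dimension is open for residual and convolutional networks. Finally, our constants depend on $\mathcal M$, so the results do not describe the regime where $m$ grows with $n$.

## Appendix A. Proofs in Section 2

**Proof of Lemma 2.1.** We track inverse chord lengths, as is done in [22] for networks without biases. Write $u\simeq v$ if $u\asymp v$ for $\theta\in(0,1]$ and $|u|\lesssim v$ for $\theta\in(0,\pi)$. Put $A_j=\gamma_1\cdots\gamma_j$ and $t_j=A_1+\dots+A_j$, with $A_0=1$ and $t_0=0$.

*Angles.* Let $R(\theta)=\big((1-\kappa(\theta))/(1-\cos\theta)\big)^{1/2}$. This function is continuous on $(0,\pi]$ with values in $(0,1)$. Since $\kappa(\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$,

$$R(\theta)=1-\frac{\theta}{3\pi}+O(\theta^2).\tag{5}$$

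Hence $R\asymp1$ and $1/R(\theta)-1\asymp\theta$ on $(0,\pi]$.

The numbers $r_j=\sin(\varphi_j/2)$ satisfy $r_j=R(\theta_j)\gamma_jr_{j-1}$, and $\theta_j\asymp\gamma_jr_{j-1}$. It follows that

$$\frac{A_j}{r_j}-\frac{A_{j-1}}{r_{j-1}}\asymp A_j,\qquad\frac1{r_j}-\frac1{r_{j-1}}\gtrsim1.$$

Summing over $j$ gives

$$\theta_j\asymp\varphi_j\asymp\frac{A_j\theta}{1+t_j\theta},\qquad\prod_{i\le j}R(\theta_i)=\frac{r_j}{A_jr_0}\asymp\frac1{1+t_j\theta},\qquad\sum_j\theta_j^2\lesssim1.$$

*Products.* By (5), $1-\theta_i/\pi=R(\theta_i)^3e^{O(\theta_i^2)}$ whenever $\theta_i\le\pi/2$. This condition can fail only if $i=1$ and $\theta>\pi/2$, and then $1-\theta_1/\pi\lesssim R(\theta_1)^3$ still holds. Therefore

$$\prod_{i=\ell+1}^j\Big(1-\frac{\theta_i}\pi\Big)\simeq\Big(\frac{1+t_\ell\theta}{1+t_j\theta}\Big)^3.\tag{6}$$

Because $R\asymp1$, (6) remains true if one factor is omitted on the left.

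*Derivatives.* We have $\kappa'(\theta)=-(1-\theta/\pi)\sin\theta$. The chain rule in (1) gives

$$\theta_j'\sin\theta_j=A_j^2\sin\theta\prod_{i<j}\Big(1-\frac{\theta_i}\pi\Big),\qquad\varphi_j'\sin\varphi_j=A_j^2\sin\theta\prod_{i\le j}\Big(1-\frac{\theta_i}\pi\Big).$$

Since $1+t_{j-1}\theta\asymp1+t_j\theta$, we obtain

$$\theta_j'\simeq\frac{A_j}{(1+t_{j-1}\theta)(1+t_j\theta)},\qquad-(\cos\varphi_j)'\simeq\frac{A_j^2\theta}{(1+t_j\theta)^3}.$$

In the exceptional case $j=1$, $\theta>\pi/2$, the first bound follows instead from $\theta_1'=\gamma_1\cos(\theta/2)/\cos(\theta_1/2)\le\gamma_1$.

The bounds for $\theta_j'$ telescope: their sum over $\ell<j\le L$ is $(t_L-t_\ell)/\big((1+t_\ell\theta)(1+t_L\theta)\big)$. With (6), this yields

$$-D_\ell'\simeq\frac{(t_L-t_\ell)(1+t_\ell\theta)^2}{(1+t_L\theta)^4}.$$

For $\theta\le1$ we have $\varphi_\ell\le1$, so $\cos\varphi_\ell\ge1/2$. Differentiating (2) now gives $-K'\simeq P(\theta)/(1+t_L\theta)^4$, where

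$$P(\theta)=\sum_{\ell=0}^L\Big[(\xi_\ell+\eta_\ell)(t_L-t_\ell)(1+t_\ell\theta)^2+\eta_\ell A_\ell^2\,\theta(1+t_L\theta)\Big].$$

This proves the general claim with $\bar L=\max\{1,t_L\}$.

In the special cases $t_\ell=\ell$. The term $\ell=0$ alone is $\asymp L$ on $[0,\pi]$, with or without its $\eta_0$ part. The sum over all $\ell$ is $\asymp L^2(1+L\theta)^2$, and so is the sum over $\ell\ge1$ when $L\ge2$. ∎

## Appendix B. Proofs in Section 3

### B.1 Auxiliary results

We use two standard geometric facts. Geodesic distance on $\mathcal M$ is comparable to $\theta$, and a ball of radius $r\le\pi$ centered on $\mathcal M$ has measure $\asymp r^m$. Thus, for nonincreasing $g\ge0$ and $x\in\mathcal M$,

$$\int g(\theta(x,y))\,d\mu(y)\asymp\int_0^\pi g(\theta)\theta^{m-1}d\theta.\tag{7}$$

The upper bound holds for every $x\in\mathbb S^{d-1}$. Second, the kernel $G_t$ of $e^{t\Delta}$ satisfies $G_t\gtrsim t^{-m/2}e^{-C\theta^2/t}$ for $0<t\le1$ [17]. We also use the Schur bound $\|W\|_{\rm op}\le\sup_x\int|W(x,y)|d\mu(y)$ for symmetric kernels.

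A tilde denotes double centering: subtract the row and column means and add back the overall mean. The reference measure is $\mu$ unless another is specified. Centering does not change $\hat T$ or $\hat T_a$, because the labels are balanced in each half. The diagonal part of $\hat T$ is permutation invariant. Each p-value is therefore that of

$$U(Z)=\sum_{\{i,j\}\in\mathcal E}\sigma_i\sigma_j\tilde K(Z_i,Z_j),\tag{8}$$

where $\mathcal E$ consists of all pairs of distinct indices for $\hat T$, and of the pairs in $I_1\times I_2$ for $\hat T_a$.

For a kernel satisfying (3) and $\rho\ge0$, put

$$K_\rho(\theta)=K(\theta\vee\rho),\qquad\Omega(\rho)=\int_\rho^\pi\omega\,d\theta,\qquad V_\rho=\int_\rho^\pi\omega^2\,\theta^{m+1}d\theta.$$

**Lemma B.1 (Noise).** *For all $\rho\ge0$ below a constant depending on $\mathcal M$,*

$$\sup_x\int(K_\rho-K(\pi))^2d\mu(y)\lesssim V_\rho,\qquad\sup_x\int\tilde K_\rho^2\,d\mu(y)\lesssim V_\rho\lesssim\iint\tilde K_\rho^2\,d\mu\,d\mu,$$

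*and $\|\tilde K_\rho\|_\infty\lesssim\Omega(\rho)$.*

**Lemma B.2 (Signal).** *Let $(p,q)\in\mathcal A(\varepsilon)$ and $f=p-q$.*

1. *Let $W_j$ be $(1+\cos\theta)\cos^j\theta$ or $\kappa(\theta)^j$. Then $W_j$ is PSD. For a large constant $C_0$ and all $j\ge J:=C_0k^2$, we have $\langle f,W_jf\rangle\gtrsim\varepsilon^2j^{-m/2}$.*
2. *For $K_L^{\rm first}$ and $K^{\rm all}_L$, with $\omega$ from parts 1 and 2 of Lemma 2.1, we have $\delta_K\gtrsim\varepsilon^2k^{-m-1}\omega(1/k)$.*

The next proposition is a second-moment bound of the kind used in [16, 21]. We include its proof to cover all three tests.

**Proposition B.3 (Sufficient sample size).** *Let $K$ be bounded and PSD, let $p,q\le2$, and suppose $\iint(K-c)^2d\mu\,d\mu\le V$ for some $c\in\mathbb R$. If $\delta_K>0$ and $n\ge C\sqrt V/(\alpha\beta\delta_K)$, then each test has power at least $1-\beta$.*

**Proposition B.4 (Loss of power).** *Consider a sequence of sample sizes $n\to\infty$, bounded symmetric kernels $K$, and mean-zero functions $f$. Put $\nu=\iint\tilde K^2d\mu\,d\mu>0$, and assume*

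*(i) $\sup_x\int\tilde K(x,y)^2d\mu(y)=O(\nu)$ and $\|\tilde K\|_\infty^2=o(n^2\nu)$;*

*(ii) $\|f\|_\infty\to0$, $\ n|\langle f,\tilde Kf\rangle|=o(\sqrt\nu)$, and $n\|\tilde Kf\|_2^2=o(\nu)$.*

*Then each test has power at most $\alpha+o(1)$ against $p=1$, $q=1+f$.*

### B.2 Proofs of the theorems

**Proof of Theorem 3.1.** In both cases $P$ is constant and $\omega=P/(1+L\theta)^{a+1}$. Hence

$$\sqrt{V_0}\asymp PL^{-a-1}\Lambda_a(L),\qquad\omega(1/k)\asymp PL^{-a-1}(L\wedge k)^{a+1}.$$

Lemma B.2 gives $\sqrt{V_0}/\delta_K\lesssim n_a(\varepsilon,L)$. By Lemma B.1, Proposition B.3 applies with $V\asymp V_0$. ∎

**Proof of Theorem 3.2.** By Lemma 2.1, $K$ has type $(a,\bar L)$ with $1\le\bar L\le L$. Here $a=3$ in general and $a=1$ for $K^{\rm all}$. Put $r=\bar L\wedge k$. Monotonicity of (4) gives $n=o(n_a(\varepsilon,r))$. We may pass to subsequences freely.

*Step 1: the alternatives.* We use Ingster's construction [13]. Let $h=C_1/k$, and take $M\asymp h^{-m}$ disjoint balls in $\mathcal M$ of angular radius $h/2$. In the $i$-th ball, take a suitably weighted difference $\psi_i$ of two disjoint smooth bumps, so that

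$$\int\psi_i\,d\mu=0,\qquad\|\psi_i\|_2^2=1/M,\qquad\|\Delta^j\psi_i\|_\infty\lesssim h^{-2j}\quad(0\le j\le\lceil s\rceil).$$

For $\zeta\in\{\pm1\}^M$, let $f_\zeta=\varepsilon\sum_i\zeta_i\psi_i$. Then $\|f_\zeta\|_2=\varepsilon$ and $\|f_\zeta\|_\infty\lesssim\varepsilon$. Interpolation gives $\|(-\Delta)^{s/2}f_\zeta\|_2\lesssim\varepsilon h^{-s}=C_1^{-s}$. For large $C_1$ and small $\varepsilon$, therefore, $(1,1+f_\zeta)\in\mathcal A(\varepsilon)$.

The chi-square divergence of the uniform mixture of these alternatives from the null $p=q=1$ is

$$\mathbb E_{\zeta,\zeta'}\big(1+\langle f_\zeta,f_{\zeta'}\rangle\big)^n-1\le\exp\Big(\frac{n^2\varepsilon^4}{2M}\Big)-1.\tag{9}$$

If $n\varepsilon^2=o(k^{m/2})$, every level-$\alpha$ test has average power at most $\alpha+o(1)$, and we are done. We may thus assume that $n\varepsilon^2/k^{m/2}$ is bounded away from zero.

We may also assume that $\bar L\le k$ throughout, or that $\bar L>k$ throughout. In the second case $m\ge2a$, because otherwise $n_a(\varepsilon,r)\asymp\varepsilon^{-2}k^{m/2}$, contradicting the previous assumption.

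*Step 2: truncation.* Define $\rho$ by $\rho^m=n^{-2}(\log k)^{-1/2}$. Then $\rho=o(1/k)$. With probability $1-O(n^2\rho^m)\to1$, no two sample points are within angle $\rho$ of each other. On this event $K$ and $K_\rho$ give the same p-value.

It remains to check the assumptions of Proposition B.4 for $K_\rho$. By Lemma B.1, $\nu\asymp V_\rho$ and the first part of (i) holds. Since $P$ is nondecreasing, for every $1\le u\le r$,

$$\sqrt\nu\gtrsim\Big(\int_{1/u}^\pi\omega^2\theta^{m+1}d\theta\Big)^{1/2}\gtrsim P(1/u)\,\bar L^{-a-1}\Lambda_a(u).\tag{10}$$

*Step 3: condition (ii).* Let $\Gamma=\int_0^h\omega\,\theta^md\theta$. We have

$$\Gamma\lesssim P(1/k)\,\bar L^{-a-1}r^{a+1}k^{-m-1}.$$

If $\bar L\le k$, this follows from $\omega\le P(h)$ on $(0,h]$. If $\bar L>k$, it follows from $\omega\le P(h)(\bar L\theta)^{-a-1}$ and $m>a$. Together with (10) at $u=r$, it gives $\sqrt\nu/(\varepsilon^2\Gamma)\gtrsim n_a(\varepsilon,r)$. Since $n\varepsilon^2\to\infty$, we conclude that

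$$n\varepsilon^2\Gamma=o(\sqrt\nu),\qquad\Gamma=o(\sqrt\nu).\tag{11}$$

For $u\le h$, the kernel $(K(\theta)-K(u))1_{\theta\le u}$ is bounded in absolute value by $C1_{\theta\le h}\int_\theta^h\omega$. By (7) and the Schur bound, its operator norm is $O(\Gamma)$. Taking $u=\rho$ gives $\|K-K_\rho\|_{\rm op}\lesssim\Gamma$. Taking $u=h$ gives $\langle\psi_i,K\psi_i\rangle\lesssim\Gamma/M$, because $\psi_i$ has mean zero and support of diameter at most $h$.

Averaging over $\zeta$, we find $f=f_\zeta$ with $0\le\langle f,Kf\rangle\lesssim\varepsilon^2\Gamma$. The operator $\tilde K$ is PSD with norm at most $\sqrt\nu+C\Gamma$, and $\|\tilde Kf\|_2^2\le\|\tilde K\|_{\rm op}\langle f,Kf\rangle$. Consequently,

$$|\langle f,\tilde K_\rho f\rangle|\lesssim\varepsilon^2\Gamma,\qquad\|\tilde K_\rho f\|_2^2\lesssim(\sqrt\nu+\Gamma)\,\varepsilon^2\Gamma.$$

By (11), condition (ii) holds.

*Step 4: the rest of condition (i).* By Lemma B.1, it suffices to show $\Omega(\rho)^2=o(n^2\nu)$. For $u\ge\rho$, Cauchy–Schwarz gives

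$$\Omega(u)^2\le V_\rho\int_u^\pi\theta^{-m-1}d\theta\lesssim\nu u^{-m}.\tag{12}$$

Suppose $\bar L\le k$. Then $\omega\le P(1/\bar L)$ on $(0,1/\bar L]$, while $\omega\asymp P(1/\bar L)$ on $[1/\bar L,2/\bar L]$. Thus

$$\Omega(\rho)^2\lesssim\Omega(1/\bar L)^2\lesssim\nu k^m=o(n^2\nu).$$

Suppose $\bar L>k$, so that $m\ge2a$. By (12), $\Omega(k^{-1/2})^2=o(n^2\nu)$. The remaining integral satisfies $\int_\rho^{k^{-1/2}}\omega\lesssim P(k^{-1/2})\bar L^{-a-1}\rho^{-a}$. By (10) at $u=\sqrt k$,

$$\frac1{n^2\nu}\Big(\int_\rho^{k^{-1/2}}\omega\Big)^2\lesssim\frac{\rho^{m-2a}\sqrt{\log k}}{\Lambda_a(\sqrt k)^2}.$$

This is $O((\log k)^{-1/2})$ if $m=2a$, and $O(\sqrt{\log k}/k)$ if $m>2a$. Proposition B.4 now completes the proof. ∎

### B.3 Proofs of the auxiliary results

**Proof of Lemma B.1.** By (3), $|K_\rho(\theta)-K(\pi)|\lesssim\Omega(\theta\vee\rho)$. This gives the sup-norm bound. Hardy's inequality states that

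$$\int_0^\infty\Big(\int_\theta^\infty g\Big)^2\theta^{m-1}d\theta\le\frac4{m^2}\int_0^\infty g^2\,\theta^{m+1}d\theta.$$

With $g=\omega1_{[\rho,\pi]}$ and (7), it gives the first bound. The row means of $K_\rho-K(\pi)$ are then $O(\sqrt{V_\rho})$, which gives the upper bound for $\tilde K_\rho$.

For the lower bound, draw $x,y,x',y'$ independently from $\mu$ and set

$$H=K_\rho(x,x')-K_\rho(y,x')+K_\rho(y,y')-K_\rho(x,y').$$

Centering leaves $H$ unchanged and makes its four terms orthogonal. Hence $\mathbb EH^2=4\iint\tilde K_\rho^2$.

Fix $r_*\le1/3$ such that $3r_*$ is at most the angular diameter of $\mathcal M$. By connectedness, for each $x$ there is a point of $\mathcal M$ at angle $3r_*/2$ from $x$. Given $x$, the event

$$r_*\le\theta(x,y)\le2r_*,\qquad\theta(y,y')\le r_*/2$$

therefore has probability $\gtrsim1$. Let $\rho\le r_*/8$. The function $K_\rho$ is nonincreasing on $[0,1]$, so on this event $|H|\ge g(\theta(x,x'))$, where

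$$g(\theta)=\big(K_\rho(\theta)-K(r_*/2)\big)1_{\theta\le r_*/2}.$$

This function is nonnegative and nonincreasing. On $[\rho,r_*/4]$ it is at least $K(\theta)-K(2\theta)\gtrsim\theta\omega(\theta)$. By (7),

$$\mathbb EH^2\gtrsim\int_\rho^{r_*/4}\omega^2\theta^{m+1}d\theta\gtrsim V_\rho.$$

The last step holds because $\omega$ varies by a bounded factor on $[r_*/8,\pi]$. ∎

**Proof of Lemma B.2.** We use the power-series description of compositional kernels [9, 19]. As functions of $w=\cos\theta$, both $1-\theta/\pi=\frac12+\frac1\pi\arcsin w$ and its antiderivative $\kappa$ have nonnegative summable Taylor coefficients. This property is preserved by sums, products and the compositions in (1). It implies that the kernel is PSD. In particular, each $W_j$ is PSD.

*Part 1.* For $\theta>\pi/2$, we have $\kappa^j\le\pi^{-j}$ and $|(1+\cos\theta)\cos^j\theta|\lesssim j^{-1}e^{-j(\pi-\theta)^2/4}$. By (7), centered at $-x$, the kernel $W_j1_{\theta>\pi/2}$ has operator norm $O(j^{-m/2-1})$.

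Let $W=W_j1_{\theta\le\pi/2}$. Then $0\le W\le2e^{-cj\theta^2}$, and $W\gtrsim1$ for $\theta\le j^{-1/2}$. Hence $\int W(x,y)d\mu(y)\gtrsim j^{-m/2}$. For large $j$, also $W\lesssim j^{-m/2}G_t$ with $t=C/j$. Therefore

$$\begin{aligned}\langle f,Wf\rangle&=\iint W f(x)^2-\frac12\iint W\,(f(x)-f(y))^2\\&\ge j^{-m/2}\big(c\|f\|_2^2-C\langle f,(1-e^{t\Delta})f\rangle\big).\end{aligned}$$

Let $s'=s\wedge1$. Using $1-e^{-u}\le u^{s'}$ and Hölder's inequality in the eigenbasis of $\Delta$,

$$\langle f,(1-e^{t\Delta})f\rangle\le t^{s'}\|f\|_2^{2-2s'/s}\le(tk^2)^{s'}\|f\|_2^2.$$

Part 1 follows when $C_0$ is large enough.

*Part 2.* We can write $K^{\rm first}_L=(1+\cos\theta)\Phi(\cos\theta)$, where $\Phi(w)=\sum_jc_jw^j$ and $c_j\ge0$. For $L\ge2$, we can likewise write $K_L^{\rm all}-K^{\rm first}_L=\Phi(\kappa(\theta))$ with another such series. It suffices to treat these two kernels. Indeed, $K_L^{\rm all}$ dominates each of them in the PSD order, and for $L=1$ the two choices of $\omega$ are both $\asymp1$.

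In both cases, Lemma 2.1 gives, for $u$ below an absolute constant,

$$\Phi'(1-u)\asymp\Psi(u):=\omega(\sqrt u)/\sqrt u.$$

Let $B\ge2$ and $u=1/(BJ)$. Since $\omega$ is decreasing here,

$$\sum_{j<J}jc_j\lesssim\Phi'(1-1/J)\lesssim B^{-1/2}\Psi(u).$$

Since $1-u\le(1-u/2)^2$,

$$\sum_{j>B^2J}jc_j(1-u)^{j-1}\lesssim e^{-B/2}\Phi'(1-u/2)\lesssim e^{-B/2}\Psi(u).$$

The implied constants do not depend on $B$. For a large constant $B$, it follows that $\sum_{J\le j\le B^2J}jc_j\gtrsim\Psi(u)\asymp k\,\omega(1/k)$. The coefficients in this range thus have total mass $\gtrsim\omega(1/k)/k$. Apply part 1 to these terms and discard the others, which are nonnegative. ∎

**Proof of Proposition B.3.** In this proof, centering and norms refer to $\bar\mu=\frac12(p+q)\mu$. Let $\nu=\iint\tilde K^2d\bar\mu\,d\bar\mu$. Centering is an orthogonal projection, so $\nu\le4V$.

Put $g=(p-q)/(p+q)$ and $\delta=\delta_K$. The point $Z_i$ has density $1+\sigma_ig$ with respect to $\bar\mu$, and $\delta=4\langle g,\tilde Kg\rangle\le4\sqrt\nu$. Since $\tilde K$ is PSD, $\|\tilde Kg\|_2^2\le\delta\sqrt\nu$. For distinct $i,j,j'$,

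$$\mathbb E\tilde K(Z_i,Z_j)=\sigma_i\sigma_j\frac\delta4,\qquad\mathbb E\tilde K(Z_i,Z_j)^2\le4\nu,\qquad|\mathbb E\tilde K(Z_i,Z_j)\tilde K(Z_i,Z_{j'})|\le2\delta\sqrt\nu.$$

Thus $\mathbb EU(Z)\ge n^2\delta/4$ and $\operatorname{Var}U(Z)\lesssim n^3\delta\sqrt\nu+n^2\nu$.

The same upper bound holds for $\mathbb EU(Z^\tau)^2$. Overlapping pairs are bounded as above. Two disjoint pairs contribute $\pm(\delta/4)^2$ times the mean of a product of four permuted labels. At least one of these labels comes from a uniformly permuted balanced block of size at least $n$. Its conditional mean, given the other three permuted indices, is $O(1/n)$. Disjoint pairs therefore contribute $O(n^3\delta^2)=O(n^3\delta\sqrt\nu)$ in total.

By Chebyshev's inequality,

$$\mathbb E\,\mathsf p(Z)=\mathbb P[U(Z^\tau)\ge U(Z)]\lesssim\frac{\sqrt\nu}{n\delta}+\frac\nu{n^2\delta^2}.$$

This is at most $\alpha\beta$ when $C$ is large. Markov's inequality gives $\mathbb P[\mathsf p(Z)>\alpha]\le\beta$. ∎

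**Proof of Proposition B.4.** We couple the data to a null sample and show that the two p-values are close.

*Step 1: coupling.* Couple $Z$ with $Z^0\sim\mu^{2n}$, maximally and independently in each coordinate. On $\{Z_i\ne Z_i^0\}$, the sub-probability laws of $Z_i$ and $Z_i^0$ have densities at most $\|f\|_\infty$. Let $d_{ij}=\tilde K(Z_i,Z_j)-\tilde K(Z_i^0,Z_j^0)$. Its conditional mean given $(Z_i,Z^0_i)$ is either $0$ or $(\tilde Kf)(Z_i)$. Hence, for distinct indices,

$$\mathbb Ed_{ij}^2\lesssim\|f\|_\infty\nu,\qquad|\mathbb Ed_{ij}d_{ij'}|\le2\|\tilde Kf\|_2^2,\qquad|\mathbb Ed_{ij}|\le|\langle f,\tilde Kf\rangle|.$$

By (8) and (ii), uniformly over fixed permutations $\tau$, including the identity,

$$\mathbb E\big(U(Z^\tau)-U(Z^{0,\tau})\big)^2\lesssim n^2\|f\|_\infty\nu+n^3\|\tilde Kf\|_2^2+n^4\langle f,\tilde Kf\rangle^2=o(n^2\nu).\tag{13}$$

*Step 2: anti-concentration.* For uniform $\tau$, let $Q=U(Z^0)-U(Z^{0,\tau})$. We claim that, for each $\lambda>0$,

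$$\limsup\mathbb P\big[|Q|\le\lambda n\sqrt\nu\big]\lesssim\lambda^{1/8}.\tag{14}$$

Within each half, match positive with negative labels to form $n/2$ pairs. Generate $Z^0$ by drawing independent pairs $(x_e,y_e)\sim\mu^2$ and independent uniform signs $\varsigma_e$, and swapping pair $e$ when $\varsigma_e=-1$.

For all three tests, the swaps in $I_2$ belong to the permutation group. Their composition $\tau'$ with $\tau$ is therefore uniform and independent of the pairs and signs. Given the pairs and $\tau'$, the quantity $U(Z^{0,\tau})$ does not depend on the signs in $I_2$. Thus

$$Q=\sum_{e,e'}H_{ee'}\varsigma_e\varsigma_{e'}+Q_1+Q_2.$$

Here $e$ ranges over the pairs in $I_1$ and $e'$ over those in $I_2$, the term $Q_i$ involves only the signs in $I_i$, and

$$H_{ee'}=\tilde K(x_e,x_{e'})-\tilde K(x_e,y_{e'})-\tilde K(y_e,x_{e'})+\tilde K(y_e,y_{e'}).$$

Let $\varsigma'$ be an independent copy of the signs. We apply the decoupling argument of [8]. By two uses of Cauchy–Schwarz, the event $|Q|\le u$ holds simultaneously for all four choices of $\varsigma$ or $\varsigma'$ in the two halves with probability at least $\mathbb P[|Q|\le u]^4$. The alternating sum of these four values cancels $Q_1$ and $Q_2$, so

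$$\mathbb P[|Q|\le u]^4\le\mathbb P\Big[\Big|\sum_{e,e'}H_{ee'}(\varsigma_e-\varsigma_e')(\varsigma_{e'}-\varsigma'_{e'})\Big|\le4u\Big].\tag{15}$$

Let $S=\sum_{e,e'}H_{ee'}^2$, so that $\mathbb ES=n^2\nu$. For a pair $e$ in either half, let $S_e$ be the sum of the terms of $S$ that involve $e$. By (i), the conditional mean of $H_{ee'}^2$ given either pair is $O(\nu)$, and $\mathbb EH_{ee'}^4=o(n^2\nu^2)$. Therefore

$$\operatorname{Var}S\le\sum_e\mathbb ES_e^2=O\big(n^2\,\mathbb EH_{ee'}^4+n^3\nu^2\big)=o(n^4\nu^2).$$

It follows that $S/(n^2\nu)\to1$ and $\max_eS_e/S\to0$ in probability.

We now use the invariance principle [20, Theorem 2.1] together with Gaussian anti-concentration [4]. They give the following statement. Let $Y$ be a homogeneous multilinear quadratic polynomial in independent variables with mean zero, variance one and bounded third absolute moments. Suppose its squared coefficients sum to one, and those involving any one variable sum to at most $\iota$. Then $\mathbb P[|Y|\le u]\lesssim u^{1/2}+\iota^{1/16}$.

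Apply this statement, conditionally on the pairs, to the variables $(\varsigma_e-\varsigma_e')/\sqrt2$. The right side of (15) at $u=\lambda n\sqrt\nu$ is then $O(\sqrt\lambda)+o(1)$. This proves (14).

*Step 3: conclusion.* By (13), for every $\lambda>0$,

$$\mathbb E|\mathsf p(Z)-\mathsf p(Z^0)|\le\mathbb P\big[|Q|\le\lambda n\sqrt\nu\big]+o(1).$$

By (14), the left side tends to zero. Under the null, $\mathbb P[\mathsf p(Z^0)\le u]\le u$ for all $u\ge0$. Hence $\limsup\mathbb P[\mathsf p(Z)\le\alpha]\le\alpha$. ∎

## Appendix C. Proofs in Section 4

**Proof of Theorem 4.1.** The function $F$ is an even power series with nonnegative coefficients, with $F(0)=0$ and $F(1)=1$. In particular, $F(w)\le w^2$. We can write $K_L^{\rm abs}=(1+w_0)\Phi(w_0)$, where $\Phi(w)=\sum_jc_jw^j$ is odd, $c_j\ge0$ and $\sum_jc_j=1$.

Put $D=\chi^L$. We claim that, for $0<u\le1$,

$$1-\Phi(1-u)\lesssim\sqrt{Du},\qquad\Phi(1-u)\lesssim(1+Du)^{-m}.\tag{16}$$

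Let $u_j=1-w_j$, starting from $u_0=u$. Since $F'\le\chi$, we have $u_j\le\chi^ju$. Also $1-\frac2\pi\arcsin w_j\lesssim\sqrt{u_j}$. Summing over $j<L$ gives the first bound.

For the second, let $j_*$ be the first index with $u_{j_*}>1/2$. For $j<j_*$, the bound $F(w)\le w^2$ gives $u_{j+1}\ge\frac32u_j$. Hence $\sum_{j<j_*}\sqrt{u_j}\lesssim1$. Integrating $F'$ gives $u_{j+1}=\chi u_je^{O(\sqrt{u_j})}$, and therefore $\chi^{j_*}u\lesssim1$.

If $j_*\ge L$, then $Du\lesssim1$ and the bound is immediate. Otherwise,

$$\Phi(1-u)\le w_{L-1}\le2^{-2^{L-1-j_*}}\lesssim\chi^{-m(L-j_*)}\lesssim(Du)^{-m}.$$

Together with $\Phi\le1$, this proves (16).

By (16), the oddness of $\Phi$, and (7) centered at $\pm x$,

$$\iint(K_L^{\rm abs})^2d\mu\,d\mu\lesssim D^{-m/2}.$$

For $1\le B\le D/2$, (16) also gives

$$\sum_{j>BD}c_j\lesssim1-\Phi\Big(1-\frac1{BD}\Big)\lesssim B^{-1/2},\qquad\sum_{j<D/B}c_j\lesssim\Phi\Big(1-\frac BD\Big)\lesssim B^{-m}.$$

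Fix a constant $B$ for which these two bounds sum to at most $1/2$. Let $L$ be the smallest depth with $D\ge BJ$, where $J=C_0k^2\ge2$ is from Lemma B.2. Then $D\asymp k^2$, so $L=\frac2s\log_\chi(1/\varepsilon)+O(1)$.

At least half of the coefficient mass lies in $[D/B,BD]$. Part 1 of Lemma B.2 therefore gives $\delta_K\gtrsim\varepsilon^2k^{-m}$. Proposition B.3 applies with $V\asymp k^{-m}$, and $\sqrt V/\delta_K\lesssim\varepsilon^{-2}k^{m/2}$. ∎
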